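# Conversational Dueling Bandits Need Θ(log log log d) Turns

Claude

*Autonomous unpublished manuscript*

## Abstract

A conversational recommender learns a user's taste by asking which of two key-terms the user prefers. The ConDuel algorithm of Yang et al. draws all of these questions from one barycentric spanner, so its conversation never reacts to an answer. Its guarantee deteriorates exponentially as the user becomes more decisive. We determine how often a conversation has to react. For every key-term set in the unit ball of $\mathbb R^d$, every preference vector in that ball and an unknown, arbitrarily steep link, our algorithm ConLift ranks all key-terms to any fixed accuracy with $\mathrm{poly}(d)$ questions asked in $O(\log\log\log d)$ turns. Neither bound depends on the number of key-terms, and no gap or discreteness is assumed. We prove that $\Omega(\log\log\log d)$ turns are necessary, even to find one nearly best key-term from noiseless answers. More generally, for every $C$ above an absolute constant, the optimal number of turns with $d^C$ questions is $\Theta\big(\log(2+\log\log d/\log C)\big)$. The same triple logarithm is the number of batches needed for vanishing average dueling regret at polynomial horizons.

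## 1 Introduction

Conversational recommender systems shorten the cold start by questioning the user about key-terms, such as genres or product categories [21]. Yang et al. [20] made both the questions and the recommendations relative. In their model, the user compares two options and answers through a nonlinear link applied to a linear utility. Since questions incur no regret, their algorithm ConDuel samples them from a fixed barycentric spanner. They ask which other exploration strategies are worth using.

A spanner works well when each answer measures a utility difference. A decisive user, however, reveals little more than its sign. The analysis of [20] reflects this through a factor $1/\kappa_1$, where $\kappa_1$ is the smallest slope of the link. For a logistic link of scale $S$, this factor is exponential in $S$. The informative questions are then the close calls, and which pairs are close depends on the user.

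This raises a basic question: **how interactive does a conversation have to be?** Call a batch of questions chosen together a *turn*. A fixed questionnaire has one turn, and a fully adaptive conversation has one turn per question. The general methods of [9, 13] use on the order of $\log|\mathcal K|$ stages for a key-term set $\mathcal K$, which can be linear in the dimension $d$.

Our contributions are as follows.

- We propose ConLift, which ranks every key-term to accuracy $\epsilon$ in $O(\log\log\log d)$ turns with $d^{O(1)}e^{O(\log^3(2/\epsilon))}$ questions. It handles arbitrary real utilities and does not know the link (Theorem 1).
- We prove a matching lower bound at constant accuracy (Theorem 2). Together, the two theorems give the optimal number of turns, up to a constant factor, for every budget above a fixed polynomial (Corollary 1).
- We derive the consequences for cumulative dueling regret, and extend the lower bound to multinomial logit choices (Section 5).

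## 2 Related Work

**Conversational bandits.** The model is due to Zhang et al. [21]. Wang et al. [19] and Yang et al. [20] select key-terms from a barycentric spanner. Liu et al. [15] and Zou et al. [22] select them adaptively, under linear and hybrid feedback respectively. These papers bound regret in terms of the number of questions. They do not study how many turns are needed.

**Utility-based dueling bandits.** Saha [17] obtains $\sqrt T$ regret with a factor that depends on the smallest slope of the link. Di et al. [11] remove this factor from the leading term for the logistic link. Both algorithms update after every duel. Kim et al. [14] study few-round preference learning for a KL-regularized objective under the Bradley–Terry model.

**Comparisons in few rounds.** Parallel sorting and selection go back to Valiant [18]; see [2, 8] for noisy versions. There the budget grows with the number of items. The closest work to ours is by Kane et al. [13] and Cohen-Addad et al. [9], who use linear structure to avoid that growth. They repeatedly sort a sample and discard a fraction of the items, so their number of stages grows with $\log|\mathcal K|$.

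**Techniques.** We use barycentric spanners [5], determinant potentials [1], and sorting by number of wins [3]. Lemma 3 is in the spirit of the method of multiplicities [12]. Lemma 4 is the tensor-power rank argument of Alon [4]. Lemma 5 reweights by squares of polynomials, as Barak, Kothari and Steurer [7] do for rounding. The lower bound reveals one hidden layer per turn, as in [6, 16], and uses DeVore's incoherent vectors [10].

## 3 Problem Formulation

Write $\mathbb B$ for the Euclidean unit ball of the space at hand. We identify key-terms with their feature vectors, which form a known finite set $\mathcal K\subset\mathbb B\subset\mathbb R^d$ that does not change over time. We assume $d\ge3$. The user has an unknown vector $\theta_*\in\mathbb B$ and utility $u(x)=\langle\theta_*,x\rangle$.

**Generalized linear dueling feedback.** A question is a pair $(x,x')\in\mathcal K^2$. The user prefers $x$ with probability $\mu(u(x)-u(x'))$, independently of the past.

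**Assumption 1.** The link $\mu$ is nondecreasing and satisfies $\mu(z)+\mu(-z)=1$. Moreover, $\mu(z)\ge\frac12+\kappa_0z$ for $0\le z\le1$. The agent knows $\kappa_0>0$ but not $\mu$.

This assumption allows the link to saturate. Every logistic link $1/(1+e^{-Sz})$ with $S\ge1$ satisfies it with $\kappa_0=1/5$. So does the noiseless link, which picks the better key-term and breaks ties by a fair coin.

**Turns.** In each turn the agent submits a list of questions, possibly with repetitions, and then receives all the answers. The list may depend only on earlier turns and on private randomness.

**Rankings.** An ordering $x_1,x_2,\dots$ of a set of key-terms is an *$\epsilon$-ranking for $\theta$* if
$$\langle\theta,x_i\rangle\le\langle\theta,x_j\rangle+\epsilon\qquad\text{for all }i<j .$$
The goal is an $\epsilon$-ranking of $\mathcal K$ for $\theta_*$. Such a ranking gives an $\epsilon$-optimal recommendation from every subset of $\mathcal K$.

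**Cumulative regret.** In the bandit protocol of [20], the agent may ask $b(t)=bt$ questions by round $t$, where $0<b\le1$. In each round it also plays a duel $(x_t,x_t')$ from a pool $\mathcal A_t$ of arms. Its regret is
$$R(T)=\sum_{t\le T}\Big(\max_{x\in\mathcal A_t}u(x)-\tfrac12\big(u(x_t)+u(x_t')\big)\Big).$$

## 4 Conversations with Few Turns and Their Analysis

We describe the algorithm in §4.1 and state the upper and lower bounds in §4.2 and §4.3. The proofs are in the appendices.

### 4.1 ConLift Algorithm

ConLift maintains the set $V\subseteq\mathbb B$ of preference vectors that agree with the orderings found so far. It also maintains a partition of $\mathcal K$ into cells, each with its own features.

**Definition.** Let $m,L\ge1$ and $2\le p\le3$. A set $X\subseteq\mathcal K$ is an *$(m,p,L)$-cell* if there are a map $\psi$ from $X$ to the unit ball of a finite-dimensional Euclidean space and a matrix $\Lambda\succeq0$ such that:

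1. for each $\theta\in V$, some $w$ with $\|w\|\le L$ satisfies $\langle\theta,x\rangle=\langle w,\psi(x)\rangle$ for all $x\in X$;
2. $\psi(X)\subseteq\Lambda\mathbb B$ and $\operatorname{tr}\Lambda^p\le m$.

The number $m$ is an effective dimension. At the start, $\mathcal K$ is a $(d,2,1)$-cell, with $\psi(x)=x$ and $\Lambda=I$. Two modules reduce $m$.

- **Key-term selection module.** In each cell, sort an approximate spanner of a high tensor power of the features. Every surviving utility is nearly monotone along the sorted list. This forces the tensor powers of suitable new features close to a small subspace, throughout the cell.
- **Splitting module.** Without further questions, use that subspace to cut the cell into pieces of much smaller effective dimension.

Let $H$ be the logarithm of the budget, up to a constant factor. Each turn raises the ratio $H/\log(2m)$ to the power $13/12$. The ratio starts at a constant and must reach $H^{3/4}$. This takes $O(\log\log H)$ turns, and $H=O(\log d)$ for a polynomial budget.

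> **Algorithm 1: The ConLift Algorithm**
>
> **Input:** $\mathcal K,\kappa_0,\epsilon,\delta$, and $C\ge C_0$, where $C_0$ is an absolute constant.
>
> **Initialization:** $V=\mathbb B$, and $\mathcal K$ is the only cell. Put $H=C\ln(2d)$, $\rho_t=C^{(13/12)^t}$, $s_t=H/\rho_t$, and start at $t=0$.
>
> 1. While $s_t>H^{1/4}$:
>    - Set $\ell=2^{t+1}s_t$ and $a=\lceil\rho_t^{1/6}\rceil$.
>    - *(One turn.)* In every cell, sort the set $P$ of Lemma 3. Update $V$.
>    - Split every cell by Lemma 5, and increase $t$ by one.
> 2. Set $\ell=H^{1/4}+\ln(28\cdot4^t/\epsilon)$ and $a=\lceil1100\ell\rceil$.
> 3. *(One turn.)* In every cell, sort the set $P$ of Lemma 3. Update $V$, and choose representatives by Lemma 6.
> 4. *(One turn.)* Compute an $\epsilon/2$-ranking of all the representatives together.
>
> **Output:** the key-terms, ordered by their representatives.

#### 4.1.1 Preference Estimation

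The link enters the analysis only through the following lemma.

**Lemma 1.** Let $P\subseteq\mathcal K$ and $0<\zeta\le1$. One turn that repeats each pair of $P$ exactly $\lceil2(\kappa_0\zeta)^{-2}\ln(1/\delta')\rceil$ times yields an ordering of $P$. With probability at least $1-|P|^2\delta'$, it is a $\zeta$-ranking for $\theta_*$.

To *update* $V$ is to keep only those $\theta$ for which the computed ordering is a $\zeta$-ranking.

#### 4.1.2 Key-term Selection Module

We need a spanner that does not amplify approximation errors.

**Lemma 2.** Let $v(x)$, $x\in X$, be finitely many vectors of norm at most $R$, each within distance $\tau$ of a subspace of dimension at most $g$. There is $P\subseteq X$ with $|P|\le2(gR/\tau)^2$ such that, for every $x\in X$,
$$\Big\|v(x)-\sum_{y\in P}c_yv(y)\Big\|\le2\tau\quad\text{for some }c\text{ with }\|c\|_2\le1 .$$

Throughout Lemmas 3–6, $X$ is an $(m,p,L)$-cell, $\ell\ge\max\{1,\ln 2m\}$, and $a\ge32$ is an integer. We put
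$$k=a^2,\qquad\tau=e^{-4k\ell},\qquad\zeta=e^{-27a\ell},\qquad N=\lfloor e^{32a\ell}\rfloor\le e^{k\ell}.$$
We write $\bar\Lambda$ for $\Lambda$ with its eigenvalues capped at $e^{-\ell}$.

**Lemma 3.** There is $P\subseteq X$ with $|P|\le e^{40k\ell}$ that has the following property. After $V$ is updated with any ordering of $P$ at tolerance $\zeta$, there are $M\le e^{4\ell}$ and maps $\phi:X\to\mathbb B\subset\mathbb R^M$ and $\chi:X\to\bar\Lambda\mathbb B$ such that:

1. for each $\theta\in V$, some $w'$ with $\|w'\|\le\sqrt8L$ satisfies $\langle\theta,x\rangle=\langle w',(\phi(x),\chi(x))\rangle$ on $X$;
2. all the tensors $\Phi(x)=(1,\phi(x))^{\otimes k}$, $x\in X$, lie within $3\tau$ of one subspace $E$ of dimension at most $N$.

The gain is in part 2. The tensors have degree $k$, yet $\log N$ grows only like $\sqrt k$.

#### 4.1.3 Splitting Module

The next three lemmas concern the situation after this update.

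**Lemma 4.** Let $J$ be a linear map with $\|J\|\le e^{2\ell}$, and put $y(x)=J(1,\phi(x))$. Suppose that a subset of $X$ has $\|y(x)\|\ge1$ at each point and $|\cos\angle(y(x),y(x'))|^k\le1/(2N)$ for each pair of distinct points. Then it has at most $N$ elements.

**Lemma 5.** Let $p<p'\le3$ with $e^{-(p'-p)\ell}m\le1$. Then $X$ can be partitioned into at most $e^{32a^3\ell}$ sets, each of which is a $(4e^{200\ell/a},\,p',\,4L)$-cell.

Once $m$ is small, we can afford a degree large enough to finish.

**Lemma 6.** Suppose $a\ge1100\ell$. There are at most $N^{3\ell}$ representatives in $X$ such that every $x\in X$ has a representative $x'$ with $|\langle\theta,x-x'\rangle|\le7Le^{-\ell}$ for all $\theta\in V$.

### 4.2 Upper Bound

**Theorem 1.** Let $C\ge C_0$ and $\epsilon,\delta\in(0,1)$. Under Assumption 1, for every $\mathcal K$ and $\theta_*$, ConLift returns an $\epsilon$-ranking of $\mathcal K$ with probability at least $1-\delta$. It uses
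$$O\Big(\log\Big(2+\frac{\log\log d}{\log C}\Big)\Big)\ \text{ turns}\qquad\text{and}\qquad\kappa_0^{-2}\,d^{O(C)}\,e^{O(\log^3(2/\epsilon))}\log\frac2\delta\ \text{ questions}.$$
All implied constants are absolute.

The number of turns does not depend on $\epsilon$. For constant $C$, $\kappa_0$ and $\delta$, the number of questions is polynomial in $d$ whenever $\epsilon\ge e^{-(\log d)^{1/3}}$.

### 4.3 Lower Bound

**Theorem 2.** Let $r\ge1$ be an integer and $C\ge2$, and suppose that
$$2^{r+1}\ln(10^4C)\le\ln\ln d .$$
There is a finite set $\mathcal K$ of unit vectors in $\mathbb R^d$ with the following property. Let $\mu$ be any link that satisfies Assumption 1 and $1-\mu(1/d)\le d^{-C}/100$. Take any randomized agent that knows $\mu$ and asks at most $d^C$ questions in $r$ turns. Then there is $\theta_*\in\mathbb B$ such that:

- the best key-term exceeds every other in utility by at least $1/2$;
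- the agent identifies it with probability at most $0.53$.

The condition on $\mu$ holds for the noiseless link, and for logistic links of scale $S\ge d\ln(100d^C)$. Some steepness is necessary: if the link is known and $1/\kappa_1$ is polynomial, one turn on a spanner of the key-term differences suffices.

**Corollary 1.** Fix $\epsilon=1/4$, $\delta=1/3$ and $\kappa_0=1/5$. For every $C$ above an absolute constant, the least number of turns in which $d^C$ questions yield an $\epsilon$-ranking on every instance is
$$\Theta\Big(\log\Big(2+\frac{\log\log d}{\log C}\Big)\Big).$$
For polynomial budgets this is $\Theta(\log\log\log d)$.

**Remark.** The case $r=1$ of Theorem 2 covers every fixed questionnaire, including the key-term module of ConDuel. No choice of spanner makes such a questionnaire sufficient at polynomial length.

## 5 Extension to Regret and MNL Choices

A bandit policy has $r$ *batches* if time is cut into $r$ intervals and every question and duel depends only on feedback from earlier intervals. It may also depend on the pools seen so far.

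**Corollary 2.** Suppose every arm is also a key-term, and treat $b$, $\kappa_0$ and $\delta$ as constants.

1. There is a constant $c$ such that, for $T\ge d^c$, a policy with $O(\log\log\log d)$ batches has $R(T)\le Te^{-\Omega(\log^{1/3}T)}$ with probability at least $1-\delta$. This holds for all pools and all links that satisfy Assumption 1.
2. Under the hypotheses of Theorem 2, for $T\le d^C/2$, every policy with $r$ batches has $\mathbb E R(T)\ge0.48\,T$ on some instance.

Yang et al. [20] also consider multinomial logit (MNL) questions. Here the user picks from a menu of key-terms and an outside option of utility $0$, with probabilities proportional to $e^{Su}$. Larger menus do not avoid the lower bound.

**Corollary 3.** Theorem 2 holds for MNL questions with arbitrary menu sizes, provided that at most $2d^C$ key-terms are displayed in total, counting repetitions, and $S\ge d\ln(200d^C)$.

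## 6 Conclusion

A conversation of polynomial length needs $\Theta(\log\log\log d)$ turns to rank arbitrary key-terms for an arbitrarily decisive user. A fixed spanner is not enough, but very few spanners of tensor powers are.

Our bounds count questions and turns. We make no claim about running time, and the constants are far too large for practice. At accuracy $\epsilon=1/\mathrm{poly}(d)$, our budget is quasi-polynomial. We do not determine the number of turns needed at that accuracy with a polynomial budget, or the number of batches needed for $\sqrt T$ regret.

## A Proofs for ConLift Algorithm

### Proof of Lemma 1

Decide each pair by majority, breaking ties arbitrarily, and order $P$ by increasing number of wins. By Hoeffding's inequality, a pair whose utilities differ by more than $\zeta/2$ is decided wrongly with probability at most $\delta'$.

Suppose no such pair is decided wrongly, and let $u(x)>u(y)+\zeta$. Then $x$ beats $y$. Any $z$ beaten by $y$ has $u(z)\le u(y)+\zeta/2$, so $x$ beats $z$ too. Hence $x$ has more wins than $y$ and comes later. ∎

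### Proof of Lemma 2

Start with $P=\emptyset$, and let $W=4\tau^2I+\sum_{y\in P}v(y)v(y)^\top$. While some $x$ has $v(x)^\top W^{-1}v(x)>1$, add it to $P$. Each addition at least doubles $\det W$.

The determinant of a positive definite matrix is at most the product of the determinants of its compressions to a subspace and to the orthogonal complement (Fischer's inequality). Apply this with the given subspace. After $n$ additions,
$$2^n\le\det\frac{W}{4\tau^2}\le\Big(1+\frac{nR^2}{4\tau^2}\Big)^ge^{n/4}.$$
Since $\ln(1+z)\le\sqrt z$, we get $0.44\,n\le g\sqrt n\,R/(2\tau)$. Thus $n\le2(gR/\tau)^2$.

At termination, put $h=W^{-1}v(x)$ and $c_y=\langle v(y),h\rangle$. Then
$$v(x)=\sum_{y\in P}c_yv(y)+4\tau^2h,\qquad\|c\|_2^2+4\tau^2\|h\|^2=v(x)^\top W^{-1}v(x)\le1 .$$
In particular, $\|4\tau^2h\|\le2\tau$. ∎

### Proof of Lemma 3

**Step 1: the questions.** Let $\Psi(x)=(1,\psi(x))^{\otimes k}$. It has norm at most $2^{k/2}$ and lies in $\big(\sqrt2\,(1\oplus\Lambda)\big)^{\otimes k}\mathbb B$. The number of eigenvalues of this operator that exceed $\tau$ is at most
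$$\tau^{-p}\big(2^{p/2}(1+m)\big)^k\le e^{15k\ell}.$$
Every $\Psi(x)$ is within $\tau$ of the span of the corresponding eigenvectors. Lemma 2 gives a set $P$ with $|P|\le2e^{39k\ell}\le e^{40k\ell}$ such that, for every $x\in X$,
$$\Big\|\Psi(x)-\sum_{y\in P}c_y\Psi(y)\Big\|\le2\tau\quad\text{with}\quad\|c\|_1\le e^{20k\ell}.\tag{1}$$
Now fix an ordering of $P$ and update $V$.

**Step 2: new features built from surviving utilities.** For each $\theta\in V$, choose $w_\theta\in\mathbb B$ with $\langle\theta,x\rangle=L\langle w_\theta,\psi(x)\rangle$ on $X$.

Let $\Lambda_i$ be the eigenvalues of $\Lambda$. Let $D$ have the same eigenvectors as $\Lambda$ and eigenvalues $\min\{1,e^{-\ell}/\Lambda_i\}$, read as $1$ when $\Lambda_i=0$. Then $D\Lambda=\bar\Lambda$, and
$$-\ln\det D^2=\sum_i2\ln^+(e^\ell\Lambda_i)\le\sum_i(e^\ell\Lambda_i)^p\le me^{3\ell}.$$

We build a matrix $A$ column by column, starting with no columns. Put
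$$G=I-(I+AA^\top)^{-1},\qquad W=G+D^2 .$$
While some $w=w_\theta$ has $w^\top W^{-1}w>8$, append $w$ to $A$.

Matrix inversion reverses the positive semidefinite order. The new matrices therefore satisfy $W'\succeq W$ and
$$W'\succeq I-(I+ww^\top)^{-1}\succeq ww^\top/2 .$$
Hence $w^\top W'^{-1}w\le2$. It follows that $W'^{1/2}W^{-1}W'^{1/2}\succeq I$ has an eigenvalue of at least $4$, so $\det W'\ge4\det W$.

With $M$ columns, $G\preceq I$ has rank at most $M$, so $\det W\le\det(G+I)\le2^M$. Thus $4^M\exp(-me^{3\ell})\le2^M$, and the process stops with $M\le2me^{3\ell}\le e^{4\ell}$.

Define
$$B=(I+A^\top A)^{-1/2}A^\top,\qquad\phi=B\psi,\qquad\chi=D\psi .$$
Since $B^\top B=G\preceq I$, we have $\|\phi(x)\|\le1$. Also $\chi(x)\in\bar\Lambda\mathbb B$. For $\theta\in V$, put $h=W^{-1}w_\theta$. Then
$$\langle w_\theta,\psi(x)\rangle=\langle Bh,\phi(x)\rangle+\langle Dh,\chi(x)\rangle,\qquad\|Bh\|^2+\|Dh\|^2=w_\theta^\top W^{-1}w_\theta\le8 .$$
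This proves part 1.

**Step 3: the sorted list forms few clusters.** Let $f_1,\dots,f_M:X\to[-1,1]$ be the coordinates of $A^\top\psi$. Each $Lf_i$ is the utility of some $\theta\in V$. Along the ordering of $P$, each $f_i$ therefore stays within $\zeta$ of its running maximum $\bar f_i$.

Cut the list wherever some $\lfloor\bar f_i/\zeta\rfloor$ changes. This gives at most $M(2/\zeta+1)+1\le4e^{4\ell}/\zeta$ blocks. Within a block, each $f_i$ varies by at most $2\zeta$. For $y,y'$ in the same block,
$$\|\phi(y)-\phi(y')\|\le\|A^\top(\psi(y)-\psi(y'))\|\le2\zeta\sqrt M\le e^{-26a\ell}.$$

**Step 4: expansion around each cluster.** Fix a point $y_0$ in a block and put $z=(1,\phi(y_0))$. For $y$ in that block, write $\Phi(y)=(z+\Delta)^{\otimes k}$, where $\Delta\in0\oplus\mathbb R^M$ and $\|\Delta\|\le e^{-26a\ell}$.

In the expansion, the sum of the terms with exactly $i$ factors $\Delta$ is a fixed linear function of $\Delta^{\otimes i}$. The terms with $i<a$ therefore add up to an element of a subspace that depends only on the block. Its dimension is at most $\sum_{i<a}M^i\le e^{4a\ell}$. The remaining terms have total norm at most
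$$2^k\,2^{k/2}e^{-26a^2\ell}\le e^{-24k\ell}.$$

Let $E$ be the sum of these subspaces over all blocks. Then $\dim E\le4e^{4\ell+31a\ell}\le e^{32a\ell}$. Apply the contraction $(1\oplus B)^{\otimes k}$, which maps $\Psi$ to $\Phi$, to (1). For every $x\in X$ this gives
$$\operatorname{dist}(\Phi(x),E)\le2\tau+e^{20k\ell}e^{-24k\ell}=3\tau .\qquad∎$$

### Proof of Lemma 4

Suppose there are $N+1$ such points, and consider the unit tensors $(y(x)/\|y(x)\|)^{\otimes k}$. Their Gram matrix has off-diagonal entries of size at most $1/(2N)$, so its eigenvalues are at least $1/2$.

Each tensor equals $J^{\otimes k}\Phi(x)/\|y(x)\|^k$. It therefore lies within $3\tau e^{2k\ell}=3e^{-2k\ell}$ of $J^{\otimes k}E$. This subspace has dimension at most $N$, so some unit coefficient vector cancels the projections onto it. The corresponding combination of the tensors has norm at most $3\sqrt{N+1}\,e^{-2k\ell}<1/2$. This contradicts the eigenvalue bound. ∎

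### Proof of Lemma 5

Choose $Q\subseteq X$, with $|Q|\le N$, to index a barycentric spanner of the projections of the $\Phi(x)$ onto $E$. A basis of maximum volume will do, by Cramer's rule. For every $x\in X$,
$$\Big\|\Phi(x)-\sum_{y\in Q}c_y\Phi(y)\Big\|\le3\tau(N+1)\quad\text{with}\quad|c_y|\le1.\tag{2}$$
For a function $F$ on $X$, let $Z(F)=\sum_{y\in Q}F(y)^2$. Put $\Gamma=(2N)^{1/k}\le e^{33\ell/a}$.

**The tree.** We grow a tree in which each node holds a function $F$ and a subset of $X$. The root holds $F=1$ and all of $X$. At a node, define
$$\Sigma_F=\frac1{Z(F)}\sum_{y\in Q}F(y)^2\phi(y)\phi(y)^\top+e^{-4\ell}I_M,$$
omitting the first term if $Z(F)=0$. Then $\operatorname{tr}\Sigma_F\le2$ and $\|\Sigma_F^{-1/2}\|\le e^{2\ell}$. Put $y_F(x)=\Sigma_F^{-1/2}\phi(x)$.

The points of the node with $\|y_F(x)\|\le\Gamma^2$ stop there and form one piece. Among the other points, take a maximal family whose vectors $y_F$ have pairwise cosines of size at most $1/\Gamma$. By Lemma 4, it has at most $N$ members.

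Each member $x_0$ creates a child with function $F'(x)=F(x)\langle f,\phi(x)\rangle$, where
$$f=\Sigma_F^{-1/2}\,y_F(x_0)/\|y_F(x_0)\| .$$
By maximality, each remaining point $x$ has a cosine of size greater than $1/\Gamma$ with some member. Send $x$ to that member's child. Then
$$|\langle f,\phi(x)\rangle|>\Gamma,\qquad\|f\|\le e^{2\ell},\qquad Z(F')\le Z(F)\,f^\top\Sigma_Ff=Z(F).$$

**No point reaches depth $k$.** Suppose $x$ did, at a node with function $F$. Then $|F(x)|>\Gamma^k=2N$, while $Z(F)\le Z(1)\le N$. Moreover, $F$ is the inner product of $\Phi$ with a tensor of norm at most $e^{2k\ell}$. By (2) and Cauchy–Schwarz,
$$|F(x)|\le\sqrt{N\,Z(F)}+3\tau(N+1)e^{2k\ell}\le N+1 .$$
This is a contradiction. The number of pieces is therefore at most $\sum_{i<k}N^i\le N^k\le e^{32a^3\ell}$.

**Each piece is a cell.** On the piece of a node $F$, use
$$\psi'=(\phi,\chi)/\sqrt2,\qquad\Lambda'=\Gamma^2\Sigma_F^{1/2}\oplus\bar\Lambda .$$
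Then $\|\psi'(x)\|\le1$ and $\psi'(x)\in\Lambda'\mathbb B$. Part 1 of Lemma 3 gives the first cell condition with $4L$ in place of $L$. Since $2\le p'\le3$,
$$\operatorname{tr}\Lambda'^{p'}\le(2\Gamma^4)^{3/2}+e^{-(p'-p)\ell}m\le4\Gamma^6\le4e^{200\ell/a}.\qquad∎$$

### Proof of Lemma 6

Consider a ball in $\mathbb R^M$ with center $c\in\mathbb B$ and radius $h\in[e^{-\ell},1]$. Define $J(t,v)=(t,(v-tc)/h)$, so that $\|J\|\le\sqrt3/h\le e^{2\ell}$.

Take two points of $\phi(X)$ in this ball that are more than $h/2$ apart. They give vectors $y=(1,z)$ and $y'=(1,z')$ with $z,z'\in\mathbb B$ and $\|z-z'\|>1/2$. We have
$$\|y\|^2\|y'\|^2-\langle y,y'\rangle^2\ge\|z-z'\|^2,\qquad\|y\|^2\|y'\|^2\le4 .$$
Their squared cosine is thus at most $15/16$. Since $k/32\ge33a\ell$, we get $|\cos|^k\le e^{-k/32}\le1/(2N)$.

By Lemma 4, the part of $\phi(X)$ in the ball is covered by at most $N$ balls of radius $h/2$ centered in $\phi(X)$. Start from the unit ball and halve $\lceil\ell/\ln2\rceil\le3\ell$ times. This gives at most $N^{3\ell}$ representatives, with $\|\phi(x)-\phi(x')\|\le e^{-\ell}$ for each $x$ and its representative $x'$.

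Also $\|\chi(x)-\chi(x')\|\le2e^{-\ell}$. Part 1 of Lemma 3 now gives $|\langle\theta,x-x'\rangle|\le\sqrt{40}\,Le^{-\ell}\le7Le^{-\ell}$. ∎

### Proof of Theorem 1

Choose $C_0$ so that every $C\ge C_0$ satisfies
$$\rho_t^{1/12}\ge800\cdot2^t\ \text{ for all }t\ge0,\qquad H^{3/16}\ge6.\tag{3}$$
This is possible because $\ln\rho_t$ grows exponentially in $t$, and $H\ge C$. Write $\ell_t,a_t$ for the parameters of iteration $t$, and put $p_t=3-2^{-t}$.

**The invariant.** We claim that after $t$ iterations every cell is an $(e^{s_t}/2,\,p_t,\,4^t)$-cell. This holds at $t=0$, because $s_0=\ln(2d)$.

Suppose it holds at $t$ and $s_t>H^{1/4}$. We have $a_t\ge32$ by (3), and $(p_{t+1}-p_t)\ell_t=s_t$. So Lemmas 3 and 5 apply with $p'=p_{t+1}$. The new cells have parameter $m'$ with
$$\ln(2m')\le3+400\cdot2^ts_t\rho_t^{-1/6}\le3+\tfrac12s_t\rho_t^{-1/12}=3+\tfrac12s_{t+1}.$$
Since $\rho_t<H^{3/4}$, we have $s_{t+1}>H^{3/16}\ge6$. Thus $\ln(2m')\le s_{t+1}$, as claimed.

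**Turns.** The loop stops once $\rho_t\ge H^{3/4}$. Its number of iterations is therefore
$$t^*\le1+\log_{13/12}\frac{\ln H}{\ln C}=1+\log_{13/12}\Big(1+\frac{\ln\ln 2d}{\ln C}\Big).$$
Two more turns follow.

**Questions.** By (3),
$$a_t^3\ell_t\le16\cdot2^tH\rho_t^{-1/2}\le2^{-t}H .$$
Hence there are never more than $e^{64H}$ cells. Inside the loop, both $|P|$ and $1/\zeta$ are $e^{O(H)}$.

In line 3 of the algorithm, $|P|$, $1/\zeta$ and the number of representatives per cell are all $e^{O(\ell^3)}$. Since $t^*=O(\log\log H)$, we have $\ell^3=O(H+\log^3(2/\epsilon))$.

These bounds hold whatever the answers are. The squared sizes of all sorted sets thus sum to at most a known number $U=e^{O(H+\log^3(2/\epsilon))}$. Using Lemma 1 with $\delta'=\delta/U$ gives the stated number of questions.

**Correctness.** With probability at least $1-\delta$, every application of Lemma 1 succeeds. Then $\theta_*\in V$ throughout. By Lemma 6, each key-term is within $7\cdot4^{t^*}e^{-\ell}\le\epsilon/4$ of its representative in utility. The representatives are $\epsilon/2$-ranked, so the output is an $\epsilon$-ranking. ∎

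## B Proofs for the Lower Bound and the Extensions

### Proof of Theorem 2

Put $n=d^C$, $n'=100n$ and $\beta=1/(10r)$. We construct sets $X_l\subset\mathbb R^{m_l}$ for $l=0,\dots,r$. We also construct vectors $w_l$ that depend on independent uniform secrets $v_0,\dots,v_l$. The sets do not depend on the secrets. We maintain three properties:

- On $X_l$, each coordinate $i$ takes values in $\{0,c_i\}$, for some $c_i\ge1/m_l$.
- All points of $X_l$ have the same norm. This norm and $\|w_l\|$ are at most $(1+2\beta)^l\le e^{1/5}$.
- $\langle w_l,x\rangle\ge0$ for all $x\in X_l$.

Start with $m_0=10r$, $X_0=\{e_1,e_2\}$ and $w_0=e_{v_0}$, where $v_0\in\{1,2\}$.

**Step 1: adding a layer.** Write $m=m_{l-1}$ and $w=w_{l-1}$. Let $j=\lceil\sqrt{\ln n'/\ln m}\,\rceil$, and choose a prime $q\in[m^{6j},2m^{6j}]$.

Choose integers $h_1,\dots,h_m\in[1,m^{2j}]$ such that all sets of fewer than $j$ indices have distinct sums. A uniform random choice works with positive probability: there are at most $m^j$ such sets, and each pair collides with probability at most $m^{-2j}$. Put $\xi_i=h_i/(c_im^{2j+2})$, so that $\|\xi\|\le1$.

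For a polynomial $v$ of degree less than $j$ over $\mathbb F_q$, define an isometry $E_v:\mathbb R^m\to\mathbb R^{mq}$ and a unit vector $\sigma_v\in\mathbb R^{q^2}$ by
$$E_ve_i=e_{(i,v(i))},\qquad\sigma_v=q^{-1/2}\sum_{z\in\mathbb F_q}e_{(z,v(z))}.$$
There are $q^j\ge n'$ such polynomials. The secret $v_l$ is one of them.

The set $X_l$ has one point for each polynomial $v$ and each $x\in X_{l-1}$:
$$[v,x]=\big(\sqrt\beta\,E_vx,\ \sqrt\beta\,\sigma_v,\ E_vx\otimes\sigma_v\otimes\sigma_v\big).$$
The preference vector is
$$w_l=\big(\sqrt\beta\,E_{v_l}\xi,\ \sqrt\beta\,\sigma_{v_l},\ E_{v_l}(w-\beta\xi)\otimes\sigma_{v_l}\otimes\sigma_{v_l}\big).$$

The new dimension is $m_l=mq+q^2+mq^5\le m^{33j}$. Since $\beta\ge1/m$, each nonzero coordinate of a point is at least $1/(mq)\ge1/m_l$. The norm bounds follow from
$$\|[v,x]\|^2=(1+\beta)\|x\|^2+\beta,\qquad\|w_l\|^2\le2\beta+(\|w\|+\beta)^2 .$$

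**Step 2: the utilities.** For the point $[v,x]$, let
$$I=\{i\le m:\ v(i)=v_l(i),\ x_i\ne0\},\qquad\gamma=\langle\sigma_v,\sigma_{v_l}\rangle .$$
Call $(I,\gamma)$ its *type*. Let $x_I$ be $x$ with the coordinates outside $I$ set to zero. It is determined by $I$. Then
$$\langle w_l,[v,x]\rangle=\beta m^{-2j-2}\sum_{i\in I}h_i+\beta\gamma+\gamma^2\langle w-\beta\xi,x_I\rangle.\tag{4}$$

If $v=v_l$, then $x_I=x$ and $\gamma=1$. The first term equals $\beta\langle\xi,x\rangle$, so (4) equals $\beta+\langle w,x\rangle$.

If $v\ne v_l$, the two polynomials agree at fewer than $j$ points. Hence $|I|<j$ and $q\gamma\in\{0,\dots,j-1\}$. For these points the following hold.

- Points of equal type have exactly equal utility.
- For distinct types, the sums of the first two terms of (4) differ by at least $\beta/q$. This is clear if only $\gamma$ differs. If $I$ differs, the first terms differ by at least $\beta m^{-2j-2}\ge\beta j/q$, and the second terms by at most $\beta(j-1)/q$.
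- The third term has size at most $2j^2/q^2\le\beta/(4q)$, and it vanishes when $I=\emptyset$.

So distinct types have utilities at least $\beta/(2q)$ apart, *in an order that does not depend on $w$*. The first term of (4) is at most $\beta/m$, so these utilities all lie in $[0,\beta/2]$. This also establishes the third property.

**Step 3: the dimension.** Put $y_l=\ln m_l/\ln n'$. If $y_{l-1}\le1$, then $y_l\le33j\,y_{l-1}\le66\sqrt{y_{l-1}}$. By induction,
$$y_l\le66^2\,y_0^{2^{-l}}$$
for as long as these bounds are at most $1$.

The hypothesis gives $\ln\ln(10r)\le2^r\le\frac12\ln\ln d$. Therefore $y_0\le(\ln d)^{-1/2}\le(10^4C)^{-2^r}$. For every $l\le r$,
$$66^2\,y_0^{2^{-l}}\le\frac1{2C}\le\frac{\ln d}{\ln n'} .$$
Thus $m_r\le d$.

Let $\mathcal K$ be $X_r$, scaled to unit norm and padded with zeros. Let $\theta_*=w_r/\sqrt2$. This multiplies all utilities by a common factor of at least $1/2$.

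**Step 4: what the answers reveal.** A key-term is indexed by a sequence $(v_r',\dots,v_0')$. Its *level* is the largest $l$ with $v_l'\ne v_l$, or $-1$ if there is none. By Step 2, the utilities before scaling are as follows.

| Level | Utility |
|---|---|
| $l\ge1$ | in $(r-l)\beta+[0,\beta/2]$ |
| $0$ | $r\beta$ |
| $-1$ | $r\beta+1$ |

The unique key-term of level $-1$ is therefore best, by a margin of at least $1/2$ after scaling.

Now take two key-terms whose levels are both at least $l\ge1$. Their order, including whether they tie, is determined by $v_r,\dots,v_l$. If they do not tie, their scaled utilities differ by at least $1/d$, because $\beta/(4q)\ge1/m_l\ge1/d$ in each layer.

Run the agent on noiseless answers. Abort if, in turn $t$, it asks about a key-term of level below $r-t+1$. By induction, the run up to the submission of turn $t$ depends only on $v_r,\dots,v_{r-t+2}$ and on independent coins. Each key-term named in that turn thus matches $v_{r-t+1}$ with conditional probability at most $1/n'$. At most $2n$ key-terms are named, so the run aborts with probability at most $1/50$.

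A run that does not abort is independent of $v_0$. It outputs the best key-term with probability at most $1/2$.

Up to an abort, the true answers can be coupled with the noiseless ones so that they all agree, except with probability $n(1-\mu(1/d))\le1/100$. The success probability, averaged over the secrets, is therefore at most $0.53$. Some fixed choice of secrets attains this bound. ∎

### Proof of Corollary 1

For the upper bound, apply Theorem 1 with $C$ divided by a sufficiently large absolute constant.

For the lower bound, use the noiseless link and the instance of Theorem 2. The last element of a $1/4$-ranking is the best key-term. So more than $r$ turns are needed whenever $2^{r+1}\ln(10^4C)\le\ln\ln d$. At least one turn is always needed, which covers the range where no $r\ge1$ satisfies this inequality. ∎

### Proof of Corollary 2

For part 1, take $C=C_0$ and $\epsilon=\exp(-c'\log^{1/3}T)$. If $c$ is large and $c'>0$ is small, ConLift asks at most $\sqrt T$ questions. It finishes within $\lceil\sqrt T/b\rceil$ rounds, each with regret at most $2$. Afterwards, play the highest-ranked arm of the pool against itself. With probability at least $1-\delta$,
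$$R(T)\le2\lceil\sqrt T/b\rceil+\epsilon T .$$

For part 2, let every pool be the set $\mathcal K$ of Theorem 2, and count the arm duels as questions. There are at most $2T\le d^C$ questions in $r$ turns. By Step 4 of the proof of Theorem 2, with probability at least $0.97$ the best arm is never named. In that event each round has regret at least $1/2$. Averaging over the secrets gives the claim. ∎

### Proof of Corollary 3

In Step 4 of the proof of Theorem 2, let the noiseless answer be a uniformly random option of highest utility. The outside option behaves as a key-term of level $r$ and type $(\emptyset,0)$. The noiseless answers therefore depend on the same secrets as before.

In a menu of $g$ key-terms that causes no abort, an option that is not of highest utility is chosen with probability at most $ge^{-S/d}$. Otherwise the choice is uniform among the best options. The coupling thus fails with probability at most $2d^Ce^{-S/d}\le1/100$. The rest of the proof is unchanged. ∎
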